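\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\KSM}{\mathrm{KSM}^{\star}}

\title{A Short Proof of Spectral Clustering for Ideal Multigrid\\ with Block Jacobi Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the spectral clustering theorem of Lucero
  Lorca, McCoid and Outrata. For a nonsingular complex $2\times2$ block
  matrix with nonsingular diagonal blocks, the two-level cycle with
  ideal transfer operators and $m$ block Jacobi pre- and
  post-smoothings, weighted by their parameters, has an error
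  propagation operator equal to $(2m+1)^{-2}$ times a projection. The
  reason is that the Chebyshev polynomial of degree $2m+1$ is odd. The
  argument uses no eigendecomposition, so the diagonalizability
  assumption of the original theorem can be dropped. We also recover
  the eigenvector formulas and, when the block assumptions hold on
  every level, the directness of the K-cycle in exact arithmetic.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multigrid cycle reduces the error by alternating smoothing with a
correction from a coarser problem \citep{Hackbusch1985}. The two steps
do not commute in general, and the spectrum of their composition is
rarely available in closed form outside of model problems.
\citet[Theorem~1]{LMO2025} found an exception that applies to general
block matrices $L=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$
with $L$, $A$ and $D$ nonsingular. Their cycle consists of:
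\begin{itemize}
\item the ideal restriction and prolongation operators;
\item an exact solve with the Schur complement, and
\item $m$ block Jacobi pre- and post-smoothings with explicit parameters.
\end{itemize}
Assuming that $T:=A^{-1}BD^{-1}C$ is diagonalizable, they prove that
the error propagation operator is diagonalizable with spectrum
$\{0,(2m+1)^{-2}\}$, describe the eigenvectors of the nonzero
eigenvalue, and deduce that the associated K-cycle is direct.

The purpose of this note is to prove all of these conclusions by a
shorter argument, which needs no assumption on $T$. Let $J$ be the
block Jacobi iteration matrix and $p(J)$ the effect of the $m$
smoothings. The error propagation operator factors as $XY$, where the
reversed product $YX$ is the upper-left block of $(I-J)p(J)^2$. For the
clustering parameters,
\begin{equation*}
  (1-t)p(t)^2=\frac{1}{(2m+1)^2}+\text{an odd polynomial in } t.
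\end{equation*}
Odd powers of $J$ have zero diagonal blocks. Hence $YX=(2m+1)^{-2}I$,
and $XY$ is a multiple of a projection.

The note is organized as follows: in Section~\ref{sec:background} we
define the cycle; in Section~\ref{sec:direct} we reduce the directness
of the K-cycle to one matrix identity; in Section~\ref{sec:analysis} we
factor the error propagation operator; in Section~\ref{sec:clustering}
we prove the identity and the main result, Theorem~\ref{thm:cluster};
in Section~\ref{sec:conclusion} we conclude.

\subsection{Existing results}

The only earlier proof that we know of is the original one. It builds
invariant subspaces from the eigenvectors of $T$, distinguishing
nonzero eigenvalues, null vectors outside $\mathrm{Ker}(C)$ and null
vectors inside $\mathrm{Ker}(C)$ \citep[Propositions~3--5]{LMO2025}. It
then evaluates a reduced matrix on an eigenbasis of $T$ (Proposition~7
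there) and shows, by trigonometric product formulas and a change of
variables, that the resulting eigenvalues coincide (Lemma~3 and
Proposition~8 there). We keep two of its ideas: the reduced matrix,
which is our $YX$, and the quadratic identity~\eqref{eq:quadratic}.
What we add is the observation that the reduced matrix is a diagonal
block of a single polynomial in $J$, so that parity alone evaluates it.

Both tools used for this are classical. The block off-diagonal form of
$J$ underlies the theory of Property~A \citep{Young1954}, and
\citet{SSR2020} use the structure of the powers of $J$ to study block
Jacobi preconditioning. The smoothing polynomial turns out to be a
normalized Chebyshev polynomial of the fourth kind. It is familiar from
smoothed aggregation \citep{VanekBrezina2013}, and \citet{Lottes2023}
studies it as a smoother for symmetric positive definite problems and
gives its history. Our Lemma~\ref{lem:cheb} is equivalent to
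eqs.~(6)--(7) of the latter paper; we include its short proof. For the
one-dimensional Poisson problem, \citet{Kaya2021} observed that two
Jacobi steps of weight $2/3$ make all nonzero two-grid eigenvalues
equal to $1/9$, which corresponds to $m=1$.

\section{Background}\label{sec:background}

Throughout, $m\ge1$ and
\begin{equation*}
  L=\begin{bmatrix}A&B\\C&D\end{bmatrix}\in\mathbb{C}^{N\times N},
  \qquad A\in\mathbb{C}^{(N-n)\times(N-n)},
  \qquad D\in\mathbb{C}^{n\times n}.
\end{equation*}
Our standing assumption is that
\begin{equation}\label{eq:H}
  1\le n\le N-1 \quad\text{and}\quad L,\ A,\ D \text{ are nonsingular.}
\end{equation}
The prolongation, restriction, smoother and coarse matrix are
\begin{equation*}
  P=\begin{bmatrix}-A^{-1}B\\I\end{bmatrix},\quad
  R=\begin{bmatrix}-CA^{-1}&I\end{bmatrix},\quad
  S^{-1}=\begin{bmatrix}A^{-1}&0\\0&D^{-1}\end{bmatrix},\quad
  M_0=RLP=D-CA^{-1}B,
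\end{equation*}
and $M_0$ is nonsingular because $\det L=\det A\,\det M_0$. Given
smoothing parameters $\alpha_1,\dots,\alpha_m\in\mathbb{C}$, we write
$M^{-1}\vec v$ for the output of Algorithm~\ref{alg:cycle}.

\begin{algorithm}[ht]
  \caption{The symmetric two-level cycle applied to $\vec v$}\label{alg:cycle}
  \begin{algorithmic}[1]
    \State $\vec x\gets\vec 0$
    \State $\vec x\gets\vec x+\alpha_iS^{-1}(\vec v-L\vec x)$ for $i=1,\dots,m$
    \State $\vec x\gets\vec x+PM_0^{-1}R(\vec v-L\vec x)$
    \State $\vec x\gets\vec x+\alpha_iS^{-1}(\vec v-L\vec x)$ for $i=m,\dots,1$
    \State \textbf{return} $\vec x$
  \end{algorithmic}
\end{algorithm}

A smoothing step multiplies the error $L^{-1}\vec v-\vec x$ by
$E^{(s)}(\alpha_i)=I-\alpha_iS^{-1}L$, and the coarse correction
multiplies it by $E^{(c)}=I-PM_0^{-1}RL$. Thus $M^{-1}L=I-E$, where
\begin{equation}\label{eq:E}
  E=E^{(s)}(\alpha_1)\cdots E^{(s)}(\alpha_m)\,E^{(c)}\,
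  E^{(s)}(\alpha_m)\cdots E^{(s)}(\alpha_1).
\end{equation}
The clustering parameters of \citet{LMO2025} are
\begin{equation}\label{eq:alpha}
  \hat\alpha_i=\frac{1}{1-\cos\theta_i},\qquad
  \theta_i=\frac{2\pi i}{2m+1},\qquad i=1,\dots,m.
\end{equation}
A hat marks an object built with these parameters, and we set
$\hat\rho_m:=(2m+1)^{-2}$.

\section{The direct method}\label{sec:direct}

We prove in Theorem~\ref{thm:cluster} that
\begin{equation}\label{eq:quadratic}
  \hat E^2=\hat\rho_m\hat E .
\end{equation}
Here we derive from~\eqref{eq:quadratic} that the K-cycle is direct.
The arguments are standard and follow \citet[Sections~3--4]{LMO2025};
the proof of~\eqref{eq:quadratic} does not depend on them.

By $\KSM$ we mean a preconditioned Krylov subspace method whose $j$-th
iterate minimizes a norm of the error over
$\vec x_0+\mathcal K_j(\hat M^{-1}L,\hat M^{-1}\vec r_0)$, where
$\vec r_0$ is the initial residual. This covers GMRES for nonsingular
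$L$ and $\hat M^{-1}$, and CG when both matrices are Hermitian positive
definite (HPD), see \citep[Chapters~6 and~9]{Saad2003}. We first check
that CG is available whenever $L$ is HPD.

\begin{proposition}\label{prop:hpd}
  If $L$ is HPD and~\eqref{eq:quadratic} holds, then $M_0$ and
  $\hat M^{-1}$ are HPD.
\end{proposition}
\begin{proof}
  We have $R=P^*$, so $M_0=P^*LP$ is HPD. The matrices $LE^{(c)}$ and
  $LE^{(s)}(\hat\alpha_i)$ are Hermitian, i.e., every factor
  in~\eqref{eq:E} is self-adjoint in the $L$-inner product. The product
  is palindromic, so $\hat M^{-1}L=I-\hat E$ is self-adjoint as well.
  By~\eqref{eq:quadratic} its eigenvalues lie in $\{1,1-\hat\rho_m\}$
  and are positive. Hence $L\hat M^{-1}L$ is HPD, and so is
  $\hat M^{-1}$.
\end{proof}

To define the K-cycle \citep{NotayVassilevski2008}, let $L_1=L$ and,
for $\ell=1,\dots,q$, partition $L_\ell$ and let $L_{\ell+1}$ be its
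coarse matrix. On level $q$, the K-cycle is Algorithm~\ref{alg:cycle}
with the parameters~\eqref{eq:alpha}. On a level $\ell<q$, it is the
same algorithm with the coarse system solved by $\KSM$, preconditioned
by the K-cycle of level $\ell+1$. We call the K-cycle \emph{direct} if,
on every level, $\KSM$ preconditioned by it reaches the exact solution
in at most two iterations.

\begin{lemma}\label{lem:kcycle}
  If~\eqref{eq:H} and~\eqref{eq:quadratic} hold on every level, then
  the K-cycle is direct in exact arithmetic.
\end{lemma}
\begin{proof}
  By~\eqref{eq:quadratic},
  $\bigl(I+\hat E/(1-\hat\rho_m)\bigr)(I-\hat E)=I$. So $\hat M^{-1}L$
  is nonsingular, and its inverse is a polynomial of degree one in
  $\hat M^{-1}L$. The initial error
  $(\hat M^{-1}L)^{-1}\hat M^{-1}\vec r_0$ therefore lies in
  $\mathcal K_2(\hat M^{-1}L,\hat M^{-1}\vec r_0)$, and $\KSM$
  preconditioned by $\hat M^{-1}$ is exact after at most two
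  iterations. This settles level $q$. If the claim holds on level
  $\ell+1$, then the coarse solve on level $\ell$ is exact. The K-cycle
  on level $\ell$ is then the operator $\hat M^{-1}$ of $L_\ell$, and
  the same argument applies.
\end{proof}

\section{Spectral analysis of $E$}\label{sec:analysis}

In this section the smoothing parameters are arbitrary. We set
\begin{equation*}
  J:=I-S^{-1}L=-\begin{bmatrix}0&A^{-1}B\\D^{-1}C&0\end{bmatrix},\qquad
  U:=\begin{bmatrix}I_{N-n}\\0\end{bmatrix},\qquad
  p(t):=\prod_{i=1}^m(1-\alpha_i+\alpha_it).
\end{equation*}
The matrix $J$ exchanges the two blocks of unknowns, so its even powers
are block diagonal and its odd powers are block off-diagonal. In
particular,
\begin{equation}\label{eq:parity}
  U^\top g(J)\,U=0\qquad\text{for every odd polynomial } g.
\end{equation}

\begin{proposition}\label{prop:factor}
  We have $E=XY$, where $X:=p(J)\,U$ and $Y:=U^\top(I-J)\,p(J)$.
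\end{proposition}
\begin{proof}
  Since $E^{(s)}(\alpha_i)=(1-\alpha_i)I+\alpha_iJ$, the smoothing
  factors on either side of $E^{(c)}$ in~\eqref{eq:E} multiply to
  $p(J)$. Since $RL=\begin{bmatrix}0&M_0\end{bmatrix}$,
  \begin{equation*}
    E^{(c)}=I-P\begin{bmatrix}0&I\end{bmatrix}
    =\begin{bmatrix}I&A^{-1}B\\0&0\end{bmatrix}=UU^\top(I-J).\qedhere
  \end{equation*}
\end{proof}

The next statement plays no role in the clustering. It serves only to
match our eigenvectors with those of the original theorem.

\begin{proposition}\label{prop:vectors}
  Let $T\vec w=\lambda^2\vec w$ with $\lambda\ne0$, let $T\vec z=\vec0$,
  and put $\rho_\pm:=p(\pm\lambda)$. Then
  \begin{equation}\label{eq:vectors}
    X(\lambda\vec w)=\frac12
    \begin{bmatrix}(\rho_-+\rho_+)\lambda\vec w\\
      (\rho_--\rho_+)D^{-1}C\vec w\end{bmatrix},
    \qquad
    X\vec z=\begin{bmatrix}p(0)\,\vec z\\-p'(0)\,D^{-1}C\vec z\end{bmatrix}.
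  \end{equation}
\end{proposition}
\begin{proof}
  Write $p(t)=p_0(t^2)+t\,p_1(t^2)$. As $J^2U=UT$, we get
  \begin{equation*}
    X=Up_0(T)+JUp_1(T)=\begin{bmatrix}p_0(T)\\-D^{-1}C\,p_1(T)\end{bmatrix}.
  \end{equation*}
  Now insert $2p_0(\lambda^2)=\rho_++\rho_-$,
  $2\lambda p_1(\lambda^2)=\rho_+-\rho_-$, $p_0(0)=p(0)$ and
  $p_1(0)=p'(0)$.
\end{proof}

Since $p(0)=\prod_i(1-\alpha_i)$ and
$p'(0)=\sum_i\alpha_i\prod_{j\ne i}(1-\alpha_j)$, the
vectors~\eqref{eq:vectors} are those attached to the nonzero
eigenvalues in \citep[Propositions~3--5]{LMO2025}. The cases
$\rho_+=0$, $\rho_-=0$ and $C\vec z=\vec 0$, listed separately there,
are specializations of~\eqref{eq:vectors} up to scaling.

\section{Spectral clustering}\label{sec:clustering}

We now take the parameters~\eqref{eq:alpha}, for which
$\hat p(t)=\prod_{i=1}^m\hat\alpha_i(t-\cos\theta_i)$ and
$\hat p(1)=1$. Let $\tau$ be the Chebyshev polynomial of degree $2m+1$,
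defined by $\tau(\cos\theta)=\cos((2m+1)\theta)$. Replacing $\theta$ by
$\theta+\pi$ shows that $\tau$ is odd.

\begin{lemma}\label{lem:cheb}
  We have $(1-t)\,\hat p(t)^2=\hat\rho_m\,(1-\tau(t))$.
\end{lemma}
\begin{proof}
  The polynomial $1-\tau$ vanishes at $1$ and at the $m$ distinct
  points $\cos\theta_i\in(-1,1)$. It is nonnegative on $[-1,1]$, so the
  latter zeros are at least double. This accounts for all $2m+1$ zeros,
  and hence $1-\tau(t)=c\,(1-t)\hat p(t)^2$ for a constant $c$. As
  $\hat p(1)=1$,
  \begin{equation*}
    c=\lim_{\theta\to0}\frac{1-\cos((2m+1)\theta)}{1-\cos\theta}=(2m+1)^2.\qedhere
  \end{equation*}
\end{proof}

\begin{theorem}\label{thm:cluster}
  Let $m\ge1$ and let $L$ satisfy~\eqref{eq:H}. Then
  $\hat E^2=\hat\rho_m\hat E$, the matrices $\hat E$ and $\hat M^{-1}L$
  are diagonalizable, and
  \begin{equation*}
    \sigma(\hat E)=\left\{0,\frac1{(2m+1)^2}\right\},\qquad
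    \sigma(\hat M^{-1}L)=\left\{1,1-\frac1{(2m+1)^2}\right\}.
  \end{equation*}
  The $N-n$ columns of $\hat X$ form a basis of the eigenspace of
  $\hat E$ for $\hat\rho_m$. If $T$ is diagonalizable, so do the
  vectors~\eqref{eq:vectors} obtained from an eigenbasis of $T$.
  Finally, if~\eqref{eq:H} holds on every level, the K-cycle is direct
  in exact arithmetic.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:cheb} and~\eqref{eq:parity},
  \begin{equation}\label{eq:key}
    \hat Y\hat X=U^\top(I-J)\,\hat p(J)^2\,U
    =\hat\rho_m\,U^\top\bigl(I-\tau(J)\bigr)U=\hat\rho_mI_{N-n}.
  \end{equation}
  Proposition~\ref{prop:factor} then gives
  $\hat E^2=\hat X(\hat Y\hat X)\hat Y=\hat\rho_m\hat E$, i.e.,
  $\hat E/\hat\rho_m$ is a projection. By~\eqref{eq:key}, $\hat X$ is
  injective and $\hat Y$ is surjective, so the columns of $\hat X$ are
  a basis of the range of this projection. As $0<N-n<N$, both $0$ and
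  $\hat\rho_m$ are eigenvalues of $\hat E$. This proves the claims on
  $\hat E$ and on $\hat M^{-1}L=I-\hat E$.

  The matrix $\hat X$ maps any basis of $\mathbb{C}^{N-n}$ to a basis
  of its range, and for an eigenbasis of $T$ the images are given, up
  to nonzero factors, by Proposition~\ref{prop:vectors}. The last claim
  is Lemma~\ref{lem:kcycle}.
\end{proof}

\begin{remark}
  For $m=1$ the cancellation can be seen directly. Here
  $\hat p(t)=(1+2t)/3$, so
  \begin{equation*}
    \hat X=\frac13\begin{bmatrix}I\\-2D^{-1}C\end{bmatrix},\qquad
    \hat Y=\frac13\begin{bmatrix}I-2T&-A^{-1}B\end{bmatrix},\qquad
    \hat Y\hat X=\frac19\,(I-2T+2T)=\frac19\,I .
  \end{equation*}
\end{remark}

\begin{remark}
  Theorem~\ref{thm:cluster} covers matrices excluded by the original
  statement. For example, $A=C=D=I_2$ and
  $B=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$
  satisfy~\eqref{eq:H}, while $T=B$ is a Jordan block. The proof is
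  also the same for $n\ge N/2$ and for $n<N/2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The two-point spectrum comes down to eq.~\eqref{eq:key}. The ideal
coarse correction extracts a diagonal block of $(I-J)p(J)^2$, this
block depends only on the even part of the polynomial, and the
parameters~\eqref{eq:alpha} make that even part constant. The Jordan
structure of $T$ never enters. The argument does rely on the exact
transfer operators and on exact solves with $A$, $D$ and $M_0$, and we
make no claim about cycles in which these are approximated.

\end{document}
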